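# A Short Proof of the Objective-Function-Free Complexity of the Kitahara–Tsuchiya Predictor-Corrector Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitahara and Tsuchiya proved an objective-function-free iteration bound for a finite-termination variant of the Mizuno–Todd–Ye algorithm, applied to linear programs with a bounded dual feasible region. We give a short and elementary proof without crossover events. Under the same assumptions, it improves the bound from $O(n^{3.5}\log(\bar\chi_A+n)+n^2\log\zeta_{(A,c)})$ to $O(n^{1.5}\log(n\bar\chi_A\zeta_{(A,c)}))$. The new bound also holds for their three-layer variant without boundedness. The two condition numbers must be evaluated at the same column scaling. An example shows that $\bar\chi_A$ alone cannot be replaced by its infimum over all scalings.

**Keywords:** Linear programming, interior point method, layered least squares direction, iteration complexity.

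**AMS Mathematical Subject Classification:** 90C05

## 1 Introduction

This paper concerns the linear program

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

and its dual

$$\max\ b^Ty\quad\text{subject to}\quad A^Ty+s=c,\ s\ge0, \tag{2}$$

with $A\in\Re^{m\times n}$. We seek iteration bounds that do not involve the dual objective vector $b$.

Vavasis and Ye [10] obtained a bound depending only on $A$ by means of layered least squares steps, and their analysis counts crossover events on the central path. Monteiro and Tsuchiya [7, 8] developed this analysis further and applied it to the Mizuno–Todd–Ye predictor-corrector (MTY P-C) algorithm [6]. Kitahara and Tsuchiya [5] added a two-layer finite termination direction to that algorithm, and proved a bound independent of $b$ when the dual feasible region is bounded. Their proof combines the main lemmas of [8] with a block perturbation analysis of projection matrices.

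We prove their theorem directly, with a smaller bound. Look at an iterate and at the iterate $O(\sqrt n\log n)$ steps later. Suppose that no dual slack above a fixed threshold has fallen by a factor $3n^2$ in between. Then the finite termination step from the first iterate would already have overtaken the second, which is absurd. So some slack does fall, and this can happen only a limited number of times. The only results we quote are the one-step estimates for the MTY P-C algorithm and basic facts of linear algebra and polyhedral theory.

Several ideas come from earlier work. Comparing a step with a later point, across a stretch on which each slack is either nearly constant or proportional to the gap, is the polarization idea of Allamigeon, Dadush, Loho, Natura and Végh [1]. For their subspace layered least squares algorithm, their theorem gives $O(n^{1.5}\log(n\kappa))$ iterations, where $\kappa$ is the ratio of the largest to the smallest positive entry of the basic solutions; see Kaul and Végh [3, Section 1.1]. That algorithm uses singular subspaces, and the result does not cover the algorithm of [5]. The ratio $\kappa$ was used for the simplex method by Kitahara and Mizuno [4], and Ye [11] proved a bound of the same shape for Markov decision problems. The lemmas of Section 3 are versions of known facts, credited and proved where they appear. Our contribution is the argument of Section 4, which replaces the crossover analysis, and the example in the appendix.

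Section 2 describes the algorithms and states the results. Section 3 gives estimates for slacks and layered directions, and Section 4 proves the main theorem. Section 5 concludes. The appendix treats the role of scaling.

## 2 Linear programming and MTY predictor-corrector algorithms

Norms are Euclidean, $e$ is the vector of ones, and products and quotients of vectors are componentwise.

### 2.1 Assumptions and the neighborhood of the central path

Let $\mathcal S:=\{s\in c+\operatorname{Im}A^T: s\ge0\}$. The assumptions of [5] are the following.

- **A.1** $A$ has rank $m\ge1$.
- **A.2** Problems (1) and (2) have feasible solutions with $x>0$ and $s>0$.
- **A.3** $c\notin\operatorname{Im}A^T$.
- **A.4** $\mathcal S$ is bounded.

We always assume A.1–A.3, so that $n\ge2$. We assume A.4 only where stated.

For a strictly feasible point $w=(x,y,s)$, its normalized gap is $\mu=x^Ts/n$. Let $\mathcal N(\beta)$ be the set of such points with $\|xs/\mu-e\|\le\beta$. We fix $\beta\in(0,1/4]$, and constants in $O(\cdot)$ may depend on $\beta$. Every $w\in\mathcal N(\beta)$ satisfies

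$$\tfrac34\mu\le x_is_i\le\tfrac54\mu\qquad(i=1,\dots,n). \tag{3}$$

### 2.2 Condition numbers

Let $\mathcal D$ be the set of positive diagonal $n\times n$ matrices, and put

$$\chi=\bar\chi_A:=\sup_{D\in\mathcal D}\|A^T(ADA^T)^{-1}AD\|,\qquad \bar\chi_A^*:=\inf_{D\in\mathcal D}\bar\chi_{AD}.$$

The number $\chi$ is finite [9]. Let $G$ be a basis, that is, a set of $m$ indices with $A_G$ nonsingular. Taking $D_{ii}=1$ on $G$ and $D_{ii}\to0$ elsewhere gives

$$1\le\|A_G^{-1}A\|\le\chi. \tag{4}$$

For an index set $I$, let $\rho(I):=\min_y\|c_I-A_I^Ty\|$. Following [5], let $\delta$ be the least positive value of $\rho$, which exists by A.3, and put

$$\zeta=\zeta_{(A,c)}:=\|c\|/\delta\ge1,\qquad R:=2\chi\|c\|.$$

Every vertex $v$ of $\mathcal S$ satisfies

$$\|v\|\le R,\qquad\text{and}\qquad v_i=0\ \text{ or }\ v_i\ge\delta\quad\text{for each }i. \tag{5}$$

Indeed, $v=c-(A_G^{-1}A)^Tc_G$ for some basis $G$, so (4) gives the first claim. If $v_i>0$, then $0<\rho(G\cup\{i\})\le v_i$, which gives the second.

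### 2.3 Search directions

At a point $w\in\mathcal N(\beta)$, define

$$\xi:=\sqrt{xs/\mu},\qquad U:=\{\xi h/x: h\in\operatorname{Ker}A\},\qquad V:=\{\xi z/s: z\in\operatorname{Im}A^T\}.$$

Then $\|\xi\|=\sqrt n$, and $U$ and $V$ are orthogonal complements. We write $\Pi_U,\Pi_V$ for the orthogonal projections onto them. The maps $\tilde x\mapsto\xi\tilde x/x$ and $\tilde s\mapsto\xi\tilde s/s$ send $\{\tilde x:A\tilde x=b\}$ onto $\xi+U$ and $c+\operatorname{Im}A^T$ onto $\xi+V$. A direction $\Delta w$ is thus described by its *residual*

$$p=\xi(x+\Delta x)/x\in\xi+U,\qquad q=\xi(s+\Delta s)/s\in\xi+V.$$

Let $(J_1,\dots,J_\ell)$ be an ordered partition of the indices, with empty parts allowed. Its *layered direction* is defined as follows:

- $p$ minimizes $\|p_{J_\ell}\|,\dots,\|p_{J_1}\|$ successively over $\xi+U$;
- $q$ minimizes $\|q_{J_1}\|,\dots,\|q_{J_\ell}\|$ successively over $\xi+V$.

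With one layer this is the affine scaling (AS) direction, whose residual is $p^a=\Pi_V\xi$, $q^a=\Pi_U\xi$. The *AS-bipartition* is

$$B(w):=\{i:|q^a_i|\le|p^a_i|\},\qquad N(w):=\{i:|q^a_i|>|p^a_i|\}.$$

The *finite termination (FT) direction* is the layered direction of $(B(w),N(w))$.

To obtain the *AS-partition*, sort the indices by increasing $d_i:=\sqrt{s_i/x_i}$, and cut the list into maximal runs contained in $B(w)$ or in $N(w)$.

### 2.4 The algorithms

The two algorithms of [5] start at some $w^0\in\mathcal N(\beta)$. The **modified MTY-PC algorithm** proceeds from $w=w^k$ as follows.

1. Compute the AS and FT directions. If the full FT step gives a feasible point, output it and stop.
2. Along each direction $\Delta w$, take the step size $\sup\{\alpha\in[0,1]:w+\alpha\Delta w\in\mathcal N(2\beta)\}$. Keep the resulting point with the smallest gap. If that gap is zero, output the point and stop.
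3. Take one corrector step (the Newton step for $xs=\mu e$) to obtain $w^{k+1}$.

The output is optimal in both cases, by Lemma 3.3(a) below.

The **modified MTY-PC-U algorithm** has one more rule. If the AS-partition has the form $(B^1,N,B^2)$ with $N=N(w)$, its layered direction is also tried in step 2.

We use the standard estimates of [6]; see also [8]. At a point of $\mathcal N(\beta)$, the AS step size is at least $\sqrt{\beta/n}$. The corrector step maps $\mathcal N(2\beta)$ into $\mathcal N(\beta)$ and preserves the gap. Hence both algorithms satisfy

$$w^k\in\mathcal N(\beta),\qquad\mu_{k+1}\le\bigl(1-\sqrt{\beta/n}\bigr)\mu_k. \tag{6}$$

### 2.5 Main result

**Theorem 2.1** *Assume A.1–A.3 and let $w^0\in\mathcal N(\beta)$. If A.4 holds, the modified MTY-PC algorithm stops with an optimal solution within*

$$O\bigl(n^{1.5}\log(n\,\bar\chi_A\,\zeta_{(A,c)})\bigr)$$

*iterations. The modified MTY-PC-U algorithm does so whether or not A.4 holds.*

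For $D\in\mathcal D$, replacing $(A,c,x,s)$ by $(AD,Dc,D^{-1}x,Ds)$ leaves $\mu,\xi,U,V$ unchanged. So it does not change the gaps produced by the modified MTY-PC algorithm. Together with (6), this yields the main theorem of [5].

**Corollary 2.1** *Assume A.1–A.4, and let $w^0\in\mathcal N(\beta)$ and $0<\eta<\mu_0$. For every $D\in\mathcal D$, the modified MTY-PC algorithm reaches a normalized gap at most $\eta$ within*

$$O\Bigl(\min\bigl\{\lceil\sqrt n\log(\mu_0/\eta)\rceil,\ n^{3.5}\log(\bar\chi_{AD}+n)+n^2\log\zeta_{(AD,Dc)}\bigr\}\Bigr)$$

*iterations. In particular, if $\bar\chi_{AD}\le2\bar\chi_A^*$, then $\bar\chi_{AD}$ may be replaced by $\bar\chi^*_A$.*

One point needs care. Theorem 2.1 of [5] is printed with $\bar\chi_A^*$ next to $\zeta_{(A,c)}$. Its proof [5, Lemma 4.3] works with $\bar\chi_A$, and the rescaling that leads to $\bar\chi_A^*$ also changes $\zeta$. If $\zeta$ is left unscaled, the printed bound is false, as we show in the appendix. Corollary 2.1 gives the bound for every common scaling of the two numbers.

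## 3 Estimates for slacks and layered directions

### 3.1 Slacks at two points

Part (a) of the next lemma is the near-monotonicity of the central path [10]. Parts (b) and (c) say that very small and very large slacks fall with the gap. They take the place of Theorems 3.1 and 3.2 of [5]. Part (c) is needed only in the unbounded case.

**Lemma 3.1** *Let $w,w'\in\mathcal N(\beta)$ have normalized gaps $\mu,\mu'$ with $\theta:=\mu'/\mu\le1$. Then:*

*(a) $s'\le3ns$ and $x'\le3nx$;*

*(b) if $s_i\le\delta/(3n)$, then $s_i'\le3n\theta s_i$;*

*(c) $s_i'\le R+2n\theta s_i$ for every $i$.*

**Proof.** Since $x-x'\in\operatorname{Ker}A$, the value of $(x-x')^Tv$ is the same for all $v\in\mathcal S$. Taking $v=s$ and $v=s'$ gives $x^Ts'+x'^Ts=n(\mu+\mu')\le2n\mu$, and (a) follows from (3). Taking $v=s$ also shows that this common value is at most $n\mu$.

Write $s'$ as a convex combination of vertices of $\mathcal S$ plus a vector $z\ge0$ in $\operatorname{Im}A^T$. Then

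$$x_iz_i\le x^Tz=x'^Tz\le x'^Ts'=n\mu'.$$

With (3) and (5), this proves (c).

Now let $s_i\le\delta/(3n)$, so that $x_i\delta\ge2n\mu$ by (3). A vertex $v$ with $v_i>0$ has $x_iv_i\ge2n\mu$, and hence $x'^Tv\ge x^Tv-n\mu\ge x_iv_i/2$. Thus $x_iv_i\le2x'^Tv$ for every vertex $v$. The same inequality holds for $z$, and therefore for $s'$. So $x_is_i'\le2n\mu'$, and (3) gives (b). ■

### 3.2 Layered directions

Fix $w\in\mathcal N(\beta)$. We say that $I$ is *$\tau$-below* $J$ if $s_i\le\tau s_j$ for all $i\in I$ and $j\in J$. Since $d=s/(\xi\sqrt\mu)$, it then follows from (3) that $d_i\le2\tau d_j$ for these indices.

We begin with the standard lifting property of $\bar\chi_A$; see [2, 10].

**Lemma 3.2** *Let $(I,J)$ be a partition of the indices.*

*(a) For each $h\in\operatorname{Ker}A$ there is $h'\in\operatorname{Ker}A$ with $h'_J=h_J$ and $\|h'_I\|\le\chi\|h_J\|$.*

*(b) For each $z\in\operatorname{Im}A^T$ there is $z'\in\operatorname{Im}A^T$ with $z'_I=z_I$ and $\|z'_J\|\le\chi\|z_I\|$.*

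*(c) If $I$ is $\tau$-below $J$, then (a) holds for $U$ and (b) holds for $V$, with $2\chi\tau$ in place of $\chi$.*

**Proof.** Let $I_0\subset I$ index a maximal independent set of columns of $A_I$, and extend $I_0$ to a basis $G$.

For (a), the vector $A_Jh_J=-A_Ih_I$ lies in the span of $A_{I_0}$. So $-A_G^{-1}A_Jh_J$ is supported on $I_0$. Use it as $h'_{I_0}$, and put $h'_i=0$ on $I\setminus I_0$.

For (b), take $z'=(A_G^{-1}A)^Tz'_G$, where $z'_G$ equals $z$ on $I_0$ and is zero on $G\setminus I_0$. Agreement with $z$ on $I_0$ implies agreement on $I$.

Both norm bounds follow from (4). Part (c) follows because $U=d\operatorname{Ker}A$ and $V=d^{-1}\operatorname{Im}A^T$. ■

Next, a layered direction with well separated layers is close to the AS direction. Estimates of this kind are due to Monteiro and Tsuchiya [7].

**Lemma 3.3** *Let $(p,q)$ be the residual of the layered direction of $(J_1,\dots,J_\ell)$, where $\ell\le3$, and let $r:=\xi-p-q$. Then:*

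*(a) $p^Tq=0$, $\ p^a-p=\Pi_Ur$ and $q^a-q=\Pi_Vr$;*

*(b) if each layer is $\tau$-below every later layer and $\chi\tau\le1/8$, then $\|r\|\le8\sqrt n\,\chi\tau$.*

**Proof.** Define

$$U_j:=\{u_{J_j}:u\in U\text{ vanishes on the layers after }J_j\},$$
$$V_j:=\{v_{J_j}:v\in V\text{ vanishes on the layers before }J_j\}.$$

These two spaces are orthogonal. Moreover $\sum_j(\dim U_j+\dim V_j)=\dim U+\dim V=n$, so they are orthogonal complements in $\Re^{J_j}$. The minimization defining $p_{J_j}$ runs over a translate of $U_j$. Hence $p_{J_j}\in V_j$, and likewise $q_{J_j}\in U_j$. This gives $p^Tq=0$.

Since $\xi-p\in U$ and $\xi-q\in V$, we have $p^a-p=\Pi_Vp-p=-\Pi_Up=\Pi_Ur$. The formula for $q^a$ is symmetric.

For (b), put $\varepsilon:=2\chi\tau\le1/4$, and let $I$ be the union of the layers before $J_j$. By Lemma 3.2(c), any unit vector $a\in U_j$ extends to some $u\in U$ that vanishes on the later layers and has $\|u_I\|\le\varepsilon$. As $a\perp p_{J_j}$ and $u\perp\xi-q$,

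$$a^Tr_{J_j}=a^T(\xi-q)_{J_j}=-u_I^T(\xi-q)_I\le\varepsilon\|\xi-q\|.$$

Symmetrically, $a^Tr_{J_j}\le\varepsilon\|\xi-p\|$ for unit vectors $a\in V_j$. The vectors $\xi-p$ and $\xi-q$ are orthogonal and add up to $\xi+r$, so $\|r_{J_j}\|\le\varepsilon\|\xi+r\|$. Therefore $\|r\|\le\sqrt3\,\varepsilon(\sqrt n+\|r\|)$, which implies $\|r\|\le4\varepsilon\sqrt n$. ■

The last lemma is the usual step size computation; compare [7, 10].

**Lemma 3.4** *Let $\Delta w$ be a layered direction, with $p,q,r$ as in Lemma 3.3. Suppose that a partition $(B,N)$ and a number $\lambda>0$ satisfy*

$$\|r\|\le\beta/4,\qquad\|(p_N,q_B)\|\le\lambda\le\beta/4.$$

*Then $(B,N)$ is the AS-bipartition at $w$, and the step along $\Delta w$ in step 2 reaches a normalized gap at most $4\lambda\mu/\beta$.*

**Proof.** For $i\in N$, Lemma 3.3(a) gives $|p_i^a|\le\lambda+\|r\|\le1/8<\xi_i/2$. Since $p^a+q^a=\xi$, we get $i\in N(w)$. Similarly $B\subset B(w)$.

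Let $(x(t),y(t),s(t)):=w+(1-t)\Delta w$. Its normalized gap is affine in $t$, because $\Delta x^T\Delta s=0$, and it vanishes at $t=0$, because $p^Tq=0$. So it equals $t\mu$. Expanding the product gives

$$\frac{x(t)s(t)}{t\mu}=\frac{(t\xi+(1-t)p)(t\xi+(1-t)q)}{t}=\xi^2-(1-t)\,\xi r+\frac{(1-t)^2}{t}\,pq. \tag{7}$$

We have $|q_i|\le\xi_i+1/8\le2$ on $N$, and likewise $|p_i|\le2$ on $B$. Hence $\|pq\|\le2\lambda$. For $4\lambda/\beta\le t\le1$, the vector (7) is therefore within $\beta+\beta/2+\beta/2$ of $e$. In particular no coordinate of $x(t)$ or $s(t)$ vanishes on this interval, so all of them stay positive. Thus these points lie in $\mathcal N(2\beta)$. ■

## 4 Convergence analysis

We now prove Theorem 2.1. Put

$$K:=3n^2,\qquad\tau:=\frac{\beta}{32\sqrt n\,\chi},\qquad L:=\frac{\tau\delta}{3n},\qquad H:=\frac{8nK^2R}{\tau}.$$

Let $T$ be the least integer with $(1-\sqrt{\beta/n})^{T-1}<\beta/(12nK)$. Then

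$$T=O(\sqrt n\log n),\qquad\log(H/L)=O(\log(n\chi\zeta)).$$

We say that the index $i$ *drops at iteration $k$* if

$$s_i^k\ge L\qquad\text{and}\qquad s_i^{k+T}\le\min\{s_i^k,H\}/K.$$

**Lemma 4.1** *In both settings of Theorem 2.1, if $w^{k+T}$ is generated, then some index drops at iteration $k$.*

**Proof of Theorem 2.1.** Consider the iterations $k=0,T,2T,\dots$. If $i$ drops at $k$, then Lemma 3.1(a) gives

$$s_i^{k'}\le3n\,s_i^{k+T}\le\min\{s_i^k,H\}/n\qquad\text{for all }k'\ge k+T.$$

After $j\ge1$ drops, the slack $s_i$ therefore stays at most $H/n^j$. A drop requires $s_i\ge L$, so each index drops at most $1+\log(H/L)/\log n$ times. By Lemma 4.1, the number of iterations is

$$O\Bigl(nT\Bigl(1+\frac{\log(H/L)}{\log n}\Bigr)\Bigr)=O\bigl(n^{1.5}\log(n\chi\zeta)\bigr).\qquad■$$

It remains to prove Lemma 4.1. Suppose that no index drops at iteration $k$. Write

$$w=w^k,\qquad w'=w^{k+T},\qquad\theta=\mu_{k+T}/\mu_k,\qquad\lambda=3nK\theta.$$

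By (6) and the choice of $T$,

$$4\lambda/\beta<\mu_{k+1}/\mu_k<1. \tag{8}$$

In particular $\lambda<\beta/4$ and $3n\theta<1/K$. We shall find a direction that is tried at $w$ and satisfies the hypotheses of Lemma 3.4 with this $\lambda$. This gives $\mu_{k+1}\le4\lambda\mu_k/\beta$, contradicting (8).

### 4.1 Bounded case

Under A.4, (5) gives $s_i\le R\le H$ for all $i$. Let

$$B:=\{i:s_i<L\},\qquad N:=\{i:s_i\ge L\}.$$

Since no index drops, $s_i'>s_i/K$ for all $i\in N$. We make three observations.

1. **$B$ is $\tau$-below $N$.** Indeed, Lemma 3.1(b) forces $s_i>\delta/(3n)=L/\tau$ for all $i\in N$.
2. **The point $p':=\xi x'/x$ of $\xi+U$ has $\|p'_N\|\le2\sqrt nK\theta$.** Indeed, (3) gives $x_i'/x_i\le\frac53\theta s_i/s_i'\le2K\theta$ for $i\in N$.
3. **Some point of $\xi+V$ vanishes on $B$.** Indeed, $\rho(B)\le\|s_B\|\le\sqrt nL<\delta$, so $\rho(B)=0$.

Let $(p,q)$ be the residual of the layered direction of $(B,N)$. Observation 1 and Lemma 3.3(b) give $\|r\|\le\beta/4$. By the minimizing property of $p$ and $q$, observations 2 and 3 give $\|p_N\|\le\lambda$ and $q_B=0$. So Lemma 3.4 applies. It shows that $(B,N)$ is the AS-bipartition, so our direction is the FT direction and is tried at $w$. This is the desired contradiction.

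The first assertion of Theorem 2.1, and with it Corollary 2.1, is now proved. ■

### 4.2 Unbounded case

We turn to the modified MTY-PC-U algorithm. Put $Q:=2KR\le H$ and

$$B^1:=\{i:s_i<L\},\qquad N:=\{i:L\le s_i\le Q\},\qquad B^2:=\{i:s_i>Q\}.$$

The three observations used only that $s_i\le H$ on $N$, so they hold for $B^1$ and $N$. If $B^2=\emptyset$, the argument of Section 4.1 applies unchanged. Assume therefore that $B^2\ne\emptyset$, and let $I:=B^1\cup N$ and $B:=B^1\cup B^2$.

For $j\in B^2$, Lemma 3.1(c) gives $s_j'\le R+2n\theta s_j\le s_j/K$. As $j$ does not drop, we must have $s_j'>H/K$. Since $R\le H/(2K)$, it follows that

$$s_j>\frac{H}{4nK\theta}=\frac{Q}{\tau\theta}\qquad(j\in B^2). \tag{9}$$

So $I$ is $\tau\theta$-below $B^2$. Let $(p,q)$ be the residual of the layered direction of $(B^1,N,B^2)$. As before, $\|r\|\le\beta/4$ and $q_{B^1}=0$. We now bound $p_N$ and $q_{B^2}$.

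By Lemma 3.1(a), $\|p_{B^2}\|\le\|p'_{B^2}\|\le3n^{1.5}$. Applying Lemma 3.2(c) to $p-p'$, we obtain $u\in U$ with $u_{B^2}=(p-p')_{B^2}$ and

$$\|u_I\|\le2\chi\tau\theta\cdot6n^{1.5}\le n\theta.$$

The point $p'+u$ of $\xi+U$ agrees with $p$ on $B^2$. Hence $\|p_N\|\le\|(p'+u)_N\|\le(2\sqrt nK+n)\theta$.

Next let $\tilde s:=sq/\xi\in c+\operatorname{Im}A^T$. Since $\|q\|\le\|p+q\|\le\sqrt n+1/16$, we have $\|\tilde s_I\|\le2\sqrt nQ$. Applying Lemma 3.2(b) to $\tilde s-c$, we obtain $\hat s\in c+\operatorname{Im}A^T$ with $\hat s_I=\tilde s_I$ and

$$\|\hat s_{B^2}\|\le\|c\|+\chi(2\sqrt nQ+\|c\|)\le3\sqrt n\,\chi Q.$$

The point $\xi\hat s/s$ of $\xi+V$ agrees with $q$ on $I$. Hence (9) gives $\|q_{B^2}\|\le4\sqrt n\,\chi\tau\theta\le\theta$. Altogether,

$$\|(p_N,q_B)\|\le(2\sqrt nK+n+1)\theta\le\lambda-\theta. \tag{10}$$

By Lemma 3.4, the AS-bipartition is $(B,N)$. There are two cases.

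- *Both $B^1$ and $N$ are nonempty.* Since $2\tau<1$, sorting by $d$ lists $B^1,N,B^2$ in this order. So $(B^1,N,B^2)$ is the AS-partition, and our direction is tried at $w$.
- *One of $B^1$ and $N$ is empty.* Then Lemma 3.3(b) applies with $\tau\theta$ in place of $\tau$ and gives $\|r\|\le\theta$. By Lemma 3.3(a) and (10), $\|(p^a_N,q^a_B)\|\le\lambda$. Since $p^a+q^a=\xi$, the AS direction itself satisfies the hypotheses of Lemma 3.4.

In both cases we contradict (8). This completes the proofs of Lemma 4.1 and Theorem 2.1. ■

## 5 Conclusion

The objective-function-free complexity of the two Kitahara–Tsuchiya algorithms follows from comparing iterates that are $O(\sqrt n\log n)$ steps apart. Under A.1–A.3, with A.4 added for the two-layer algorithm, this comparison gives $O(n^{1.5}\log(n\bar\chi_A\zeta_{(A,c)}))$ iterations. The example below shows that some dependence on $c$ is unavoidable for these algorithms, which answers the closing question of [5] in the negative. It forces only doubly logarithmic growth, and we do not know the optimal dependence on $\zeta_{(A,c)}$.

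## A The role of scaling

This appendix is not used in the proof of Theorem 2.1.

**Proposition A.1** *There is a family of problems with $m=2$ and $n=5$, indexed by large $M$ and satisfying A.1–A.4, with the following properties.*

*(a) From a suitable central point, each algorithm of Section 2.4, as well as the plain MTY P-C algorithm, needs $\Omega(\log\log M)$ iterations to bring the normalized gap down to a fixed constant. The matrix and the vector $b$ do not depend on $M$.*

*(b) After a column scaling depending on $M$, both $\bar\chi_A^*$ and $\zeta_{(A,c)}$ are bounded independently of $M$. The lower bound in (a) persists for the modified MTY-PC algorithm and the plain MTY P-C algorithm.*

**Proof.** Take

$$A^0=\begin{pmatrix}-1&1&0&0&-1\\0&0&-1&1&1\end{pmatrix},\qquad b=(-1,0)^T,\qquad c^0=(0,M,0,1,2)^T.$$

The dual slacks are $s=(y_1,\ M-y_1,\ y_2,\ 1-y_2,\ y_1-y_2+2)$. The primal equations are $x_1+x_5=1+x_2$ and $x_3=x_4+x_5$. Assumptions A.1–A.4 clearly hold, and the optimal value is $0$.

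(a) Let $C$ be a large absolute constant, and let $w\in\mathcal N(\beta)$ satisfy $C\le\mu\le M/C$. Then $s_1\le5\mu$, so $s_2\ge M/2$. By (3) we get in turn $x_2\le1$, $x_1\le2$ and $s_1\ge3\mu/8$. Also $s_3,s_4<1$ and $s_1\le s_5\le s_1+2$.

Put $B=\{1,5\}$ and $N=\{2,3,4\}$, and consider

$$v=\xi\,(s_1,-s_1,0,0,s_1)/s\in V,\qquad u=\xi\,(x_2,x_2,x_4,x_4,0)/x\in U.$$

By (3), the numbers $s_1/s_2$, $x_2/x_1$, $1-s_1/s_5$ and $1-x_4/x_3=x_5/x_3$ are all $O(1/C)$. So, up to errors $O(1/C)$, $v$ equals $\xi$ on $B$ and $0$ on $N$, while $u$ equals $0$ on $B$ and $\xi$ on $N$. The same is then true of $p^a=v+\Pi_V(\xi-u-v)$ and $q^a=\xi-p^a$, respectively. For large $C$, the AS-bipartition is thus $(B,N)$, and $p_1^a,q_2^a\ge1/2$.

The full FT step sets $s_1=s_5=0$, and hence $s_4=-1$. So it is infeasible, and the FT step size is at most $1/2$. The three-layer direction is not tried, because the largest $d_i$ belongs to the index $2\in N$.

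For the AS direction, $p^a\in V$ implies $|p_2^a|=p_1^a\,\xi_2s_1/(\xi_1s_2)\ge\mu/(8M)$. Hence $\|p^aq^a\|\ge\mu/(16M)$. By (7) with $r=0$, a step of size $1-t$ into $\mathcal N(2\beta)$ requires $(1-t)^2\|p^aq^a\|\le3\beta t\le t$. This forces $t\ge\mu/(64M)$.

Consequently, while $C\le\mu_k\le M/C$, the algorithm does not stop and

$$\frac{\mu_{k+1}}{64M}\ge\Bigl(\frac{\mu_k}{64M}\Bigr)^2.$$

Starting from the central point with $\mu_0=M/C$, it takes $\Omega(\log\log M)$ iterations to reach $\mu_k\le C$.

(b) Let $D=\operatorname{diag}(1,1/M,1,1,1)$ and $(A,c)=(A^0D,Dc^0)$. This scaling does not change the gaps produced by the two algorithms named in (b). We have $\bar\chi_A^*\le\bar\chi_{A^0}$ and $\|c\|=\sqrt6$, and the second slack is now $s_2=1-y_1/M$. It remains to bound $\delta$ from below.

If $2\notin I$, then $\rho(I)$ does not depend on $M$. Suppose that $2\in I$, and let $I'=I\setminus\{2\}$.

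- If $(1,0)^T$ is not in the span of the columns of $A_{I'}$, we can vary $y_1$ freely while keeping $s_{I'}$ fixed. Hence $\rho(I)=\rho(I')$.
- Otherwise $y_1$ is an affine function of $s_{I'}$ that does not depend on $M$. For large $M$, the inequality $\|s_{I'}\|\le1/2$ then forces $s_2\ge1/2$. Hence $\rho(I)\ge1/2$.

So $\delta$ is bounded away from zero, and $\zeta_{(A,c)}$ is bounded. ■
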